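# On the Oversampling Gain of Undithered Uniform ADCs with Gaussian Inputs and Linear Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a conventional, i.e., undithered, analog-to-digital converter (ADC) placed between two linear time-invariant filters. The input is a stationary Gaussian process whose power spectral density (PSD) is unimodal and nowhere zero, and the quantizer is symmetric. We determine the minimal time-averaged mean squared error (TMSE) at every sampling rate $f_s$, up to factors that depend only on the quantizer. It is given by the water-filling problem of the white quantization noise model with one additional constraint. If the square root of the PSD is integrable, the minimal TMSE has order $f_s^{-4/5}$ for every mid-rise uniform quantizer of fixed resolution, and order $f_s^{-8/9}$ for a suitably scaled three-level quantizer. For such PSDs the water-filling pre-filter has an error floor, and good pre-filters must amplify the weak spectral tail. For mid-rise quantizers and PSDs of order $(1+|f|)^{-\alpha}$, the white noise model predicts the correct order if and only if $\alpha<5/3$.

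## 1. Introduction

A basic acquisition system consists of a pre-sampling filter, a sampler, a scalar quantizer, and a recovery filter. The two filters are usually designed by treating the quantization error as white noise [1]–[4]. Neuhaus et al. [1] justified this model for uniform ADCs by adding a triangular dither and neglecting overload. Their optimal pre-filter follows a water-filling rule that discards weak spectral components, and for bandlimited inputs their TMSE decays as $1/f_s$. In simulations at up to twice the Nyquist rate, the same filters performed even better with the dither switched off. This raises the question of what the two filters can achieve without dither as the sampling rate grows, and whether weak components should then still be discarded.

The spectrum of a quantized Gaussian process is classical [5]–[8], and the coloring of the error for power-law inputs was recently examined numerically in [9]. These works treat the spectrum at the quantizer input as given. The closest optimization result we know is due to Shevchenko et al. [10], who considered an odd nonlinearity between two arbitrary matrices. For isotropic Gaussian vectors, they proved a lower bound of white-noise form that is inversely proportional to the oversampling ratio. It is approached by randomly rotated matrices, which are not time-invariant.

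Other works change the architecture. With white Gaussian noise at the input, one-bit samples of a bounded bandlimited signal allow an error $O(1/f_s)$ under nonlinear recovery [11], and a deterministic dither allows faster decay [12]. Out-of-band dither is established engineering practice [13], [14], and intersymbol interference has been observed to act as a dither in one-bit receivers [15]. To our knowledge, the optimal order of the error under time-invariant linear filtering has not been determined.

Here we determine it for Gaussian inputs with unimodal, nowhere vanishing PSDs and symmetric quantizers. The quantizer is modeled exactly, including overload, and our upper and lower bounds differ by a factor that depends on neither the PSD nor the sampling rate. The upper bound uses a comb-shaped pre-filter that turns weak components of the input into a nearly periodic dither. The lower bound holds for all filters, even if an external stationary Gaussian dither is allowed.

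We write $\psi$ for the standard normal density, $\mathrm{He}_k$ for the probabilists' Hermite polynomials, and $|A|$ for Lebesgue measure. The circle $\mathbb T=\mathbb R/\mathbb Z$ is identified with $[-\frac12,\frac12]$. On $\mathbb T$, the symbols $u^{*k}$ and $\hat u[n]$ denote convolution powers and Fourier coefficients. Positive constants $c,C$ depend only on the quantizer and may change between lines. The relation $\asymp$ means equality up to constant factors, which may also depend on the PSD.

## 2. System Model

### 2.1 Acquisition System

The input $\mathsf x(t)$ is a real zero-mean stationary Gaussian process with PSD $S$, where $0<\int S<\infty$. We assume that $S$ is *unimodal*, i.e., even and non-increasing for $f>0$. With pre-filter $H(f)$ and $T_s=1/f_s$, the quantizer input and output are

$$\mathsf y[n]=(h*\mathsf x)(nT_s)+\mathsf w[n],\qquad \mathsf z[n]=q(\mathsf y[n]).$$

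Our main interest is the undithered case $\mathsf w=0$. For comparison, we also allow $\mathsf w$ to be a zero-mean stationary Gaussian sequence that has a PSD and is independent of $\mathsf x$. As in [1], the quantizer range is tied to the standard deviation of its input, so we normalize $\mathbb E\{\mathsf y^2[n]\}=1$.

The quantizer $q$ is odd, non-decreasing, and non-constant, with finitely many thresholds $\theta_i$ and jumps $\Delta_i>0$. The $b$-bit mid-rise uniform quantizer of [1], with dynamic range $\eta$, has equal jumps at the thresholds $i\Delta$ for integers $|i|<2^{b-1}$, where $\Delta=2\eta/2^b$.

For standard normal $\mathsf u$ and $k\ge1$, integration by parts gives the Hermite coefficients

$$a_k=\frac{\mathbb E\{q(\mathsf u)\mathrm{He}_k(\mathsf u)\}}{\sqrt{k!}}=\frac1{\sqrt{k!}}\sum_i\Delta_i\,\psi(\theta_i)\,\mathrm{He}_{k-1}(\theta_i).\tag{1}$$

They vanish for even $k$. We scale the output levels so that $a_1=1$, which the recovery filter can undo. The *order* $r$ of $q$ is the smallest $k\ge3$ with $a_k\neq0$. It is odd, and it exists because $q$ is not linear.

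### 2.2 Problem Formulation

A recovery filter $G(f)$ with impulse response $g$ produces $\hat{\mathsf x}(t)=\sum_n g(t-nT_s)\mathsf z[n]$. Its error is

$$\mathrm{TMSE}=\frac1{T_s}\int_0^{T_s}\mathbb E\{|\hat{\mathsf x}(t)-\mathsf x(t)|^2\}\,dt.$$

All filters with finite output power are admissible, and causality is not required. Let $\mathrm{TMSE}_0(f_s)$ be the infimum over $H$ and $G$ with $\mathsf w=0$. Let $\mathrm{TMSE}_{\rm d}(f_s)\le\mathrm{TMSE}_0(f_s)$ be the infimum when the Gaussian dither is optimized as well.

## 3. Undithered ADC Based Acquisition System

### 3.1 Order-Optimal Filters

We first fix the pre-filter and record the standard expression for the best recovery filter. Rescaling time replaces $S(f)$ by $f_sS(f_sf)$, so we may take $f_s=1$.

**Proposition 1.** *Let $f_s=1$, let $\sigma$ be the PSD of $\mathsf y[n]$, and let*

$$N=\sum_{k\ge r}a_k^2\,\sigma^{*k}.\tag{2}$$

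*Extend $\sigma$ and $N$ periodically. The optimal recovery filter is $G=SH^*/(\sigma+N)$, with $0/0=0$, and it yields*

$$\mathrm{TMSE}=\int_{\mathbb R}\Big(S-\frac{|H|^2S^2}{\sigma+N}\Big)df\ \ge\ \int_{\mathbb R}S\,e\,df.\tag{3}$$

*Here $e(f)=N(f)/(\sigma(f)+N(f))$ if $|f|\le\frac12$ and $\sigma(f)>0$, and $e(f)=1$ otherwise.*

*Proof.* See Appendix A. ∎

The distortion spectrum $N$ depends on the pre-filter through infinitely many convolution powers. Our main result reduces this dependence to two scalar constraints. Define

$$D(f_s)=\inf_{\varphi\ge0}\int_{\mathbb R}\frac{S(f)}{1+\varphi(f)}\,df\tag{4}$$

subject to

$$\int\varphi\,df\le f_s,\qquad\Big(\int\varphi\,df\Big)^{r-1}\int|f|^{r-2}\varphi^r\,df\le f_s^{2r-2}.\tag{5}$$

**Theorem 1.** *For every quantizer as in Section 2.1, there are $c,C>0$ such that, for all Gaussian inputs with unimodal PSD and all $f_s>0$,*

$$c\,D(f_s)\le\mathrm{TMSE}_{\rm d}(f_s)\le C\,D(f_s).$$

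*If $S(f_s/2)>0$, no dither is needed:*

$$c\,D(f_s)\le\mathrm{TMSE}_0(f_s)\le C\,D(f_s).$$

*Proof.* See Appendix B. ∎

The function $\varphi$ plays the role of a signal-to-distortion ratio. With only the first constraint in (5), problem (4) is the water-filling problem of [1], up to constants. The second constraint is new and accounts for intermodulation.

For $f_s=1$, the undithered system in the proof uses

$$|H(f)|^2=\frac{\frac\tau2\varphi(f)+\omega(f)}{S(f)}\,\mathbb 1_{|f|\le1/2},\qquad\tau=\int\varphi,\tag{6}$$

where $\omega$ is a comb of narrow, equally spaced teeth with total power $1-\tau^2/2$. The next result shows that a small error requires moving most of the power away from the main signal band.

**Proposition 2.** *Consider any system as in Section 2. For $0<F\le f_s/2$, let $p_F$ be the fraction of the power of $\mathsf y[n]$ at frequencies $|f|\le F$. Then*

$$\mathrm{TMSE}\ge c\,\frac{p_F^{\,r-1}}{F}\Big(\int_{-F}^F\sqrt S\,df\Big)^2.\tag{7}$$

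*Proof.* See Appendix C. ∎

It remains to identify the order $r$.

**Proposition 3.** *(a) Every mid-rise uniform quantizer has $r=3$. For these quantizers, the constants in Theorem 1 can be chosen to depend on $b$ only, uniformly in $\eta$.*

*(b) A quantizer with $M$ levels has $r\le2M-1$, and equality is attainable for every $M\ge2$. For $M=3$, it is attained by the mid-tread uniform quantizer with thresholds $\pm1$.*

*Proof.* See Appendix D. ∎

### 3.2 Discussion

Informally, the comb in (6) works as follows. It makes the quantizer input a strong, nearly periodic sequence plus a signal of small power $p$. The recovery filter notches out the periodic part of the output. Only a fraction of about $\sqrt p$ of the samples lie close enough to a threshold to be affected by the signal, so the remaining noise has power about $\sqrt p$. At oversampling ratio $\lambda$, this noise causes a relative error of $1/(\lambda\sqrt p)$, while intermodulation of the signal with itself causes $p^{r-1}$. For $r=3$, the two balance at $\lambda^{-4/5}$.

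Proposition 2 shows that the filter of [1] has an error floor once the dither is removed. For that filter, $|H|^2S$ is proportional to $(\sqrt{\zeta S}-1)^+$ on $|f|<f_s/2$, where $\zeta$ sets the water level. The ratio of this function to $\sqrt S$ is non-increasing in $|f|$. If $\int\sqrt S<\infty$, it follows that

$$p_F\ge\frac{\int_{-F}^F\sqrt S}{\int\sqrt S}\qquad\text{for all }f_s\ge2F.$$

By (7), the TMSE stays bounded away from zero as $f_s\to\infty$, for any recovery filter. This does not conflict with the theorem of [1], which concerns dithered ADCs without overload. It does show that the benefit of removing the dither observed there does not persist at high sampling rates.

The positivity assumption in Theorem 1 cannot simply be dropped. If $S$ is supported in $[-F,F]$ and $\mathsf w=0$, then $p_F=1$ for all $f_s\ge2F$, and every pre-filter has an error floor. An arbitrarily weak spectral tail removes this floor.

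Our results concern orders of magnitude for a fixed quantizer. We do not obtain sharp constants or treat $b\to\infty$. The filters are ideal, and (6) may require high gain and selectivity.

## 4. Examples

We now evaluate Theorem 1 for two families of PSDs.

**Corollary 1.** *Let the input be Gaussian with a unimodal, nowhere vanishing PSD, and let $f_s\to\infty$.*

*(a) If $\int\sqrt S<\infty$, then $\mathrm{TMSE}_0(f_s)\asymp f_s^{-(2r-2)/(2r-1)}$.*

*(b) If $r=3$ and $S(f)\asymp(1+|f|)^{-\alpha}$, then $\mathrm{TMSE}_0(f_s)$ has the order listed below. The last column gives the order of (4) without the second constraint.*

| Decay | $\mathrm{TMSE}_0(f_s)$ | White noise model |
|---|---|---|
| $1<\alpha<5/3$ | $f_s^{1-\alpha}$ | $f_s^{1-\alpha}$ |
| $\alpha=5/3$ | $(\log f_s)^{2/3}f_s^{-2/3}$ | $f_s^{-2/3}$ |
| $5/3<\alpha<2$ | $f_s^{-4(\alpha-1)/(3\alpha-1)}$ | $f_s^{1-\alpha}$ |
| $\alpha=2$ | $(\log f_s)^{4/5}f_s^{-4/5}$ | $(\log f_s)^2f_s^{-1}$ |
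| $\alpha>2$ | $f_s^{-4/5}$ | $f_s^{-1}$ |

*Proof.* See Appendix E. ∎

The case $\alpha=2$ includes the Gauss–Markov process. Under the assumptions of part (a), Proposition 3 gives the exponent $4/5$ for every mid-rise ADC, even if $\eta$ is tuned to $f_s$. The three-level ADC with thresholds at plus and minus one standard deviation has exponent $8/9$. It therefore eventually outperforms a mid-rise ADC with any fixed number of bits. The best exponent of a fixed symmetric $M$-level quantizer is $1-1/(4M-3)$.

For a Gaussian-shaped PSD, as used in the numerical study of [1], the water level satisfies $\sqrt\zeta=O(f_s)$. The water-filling passband $[-F,F]$ thus has $F=O(\sqrt{\log f_s})$. By (7), every order-optimal system has $p_F\to0$. Almost all of its ADC input power must therefore lie at frequencies that water-filling discards.

## 5. Conclusion

For Gaussian inputs with unimodal, nowhere vanishing PSDs, we characterized the minimal TMSE of an undithered symmetric quantizer between two linear time-invariant filters, up to factors depending only on the quantizer. Intermodulation adds one constraint to water-filling. For rapidly decaying PSDs, this constraint determines the oversampling gain and requires the pre-filter to amplify weak spectral components.

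## Appendix A. Proof of Proposition 1

Let $\Phi(\rho)=\sum_ka_k^2\rho^k$. Orthogonality of Hermite polynomials gives the classical identities [6], [7]

$$\mathbb E\{\mathsf x(t)\mathsf z[n]\}=\mathbb E\{\mathsf x(t)\mathsf y[n]\},\qquad\mathbb E\{\mathsf z[n]\mathsf z[0]\}=\Phi\big(\mathbb E\{\mathsf y[n]\mathsf y[0]\}\big).$$

Hence $\mathsf z$ has PSD $\sigma+N$. Averaging the error over one sampling period gives

$$\mathrm{TMSE}=\int_{\mathbb R}\big(S-2\,\mathrm{Re}(GH)\,S+|G|^2(\sigma+N)\big)\,df.$$

Pointwise minimization yields $G$ and the equality in (3).

The inequality follows from the aliasing argument of [1, Lemma 2]. For $|f|\le\frac12$, unimodality gives $S(f+k)\le S(f)$ for all $k\in\mathbb Z$, so

$$\sum_k|H(f+k)|^2S^2(f+k)\le S(f)\,\sigma(f).$$

Folding the subtracted term in (3) onto $\mathbb T$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

Problem (4) is invariant under rescaling time, so let $f_s=1$. Both directions use the following lemma.

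**Lemma 1.** *For $0\le p\le1$ and integers $K\ge1$,*

$$\Phi(1)-\Phi(1-p)\le C\sqrt p,\qquad\sum_{k>K}a_k^2\ge cK^{-1/2}.$$

*Proof.* By (1) and Mehler's formula,

$$\Phi'(\rho)=\sum_{i,j}\Delta_i\Delta_j\,\psi_\rho(\theta_i,\theta_j),$$

where $\psi_\rho$ is the standard bivariate normal density with correlation $\rho$. Keeping one diagonal term, or bounding every density by its maximum, gives for $0\le\rho<1$

$$\max_i\Delta_i^2e^{-\theta_i^2}\le2\pi\sqrt{1-\rho^2}\,\Phi'(\rho)\le\Big(\sum_i\Delta_i\Big)^2.\tag{A1}$$

Integration yields $c\sqrt p\le\Phi(1)-\Phi(1-p)\le C\sqrt p$. Also,

$$\sum_{k\le K}ka_k^2\le3\,\Phi'(1-1/K)\le C\sqrt K.$$

Since $1-(1-p)^k\le\min(kp,1)$, we obtain

$$c\sqrt p\le Cp\sqrt K+\sum_{k>K}a_k^2.$$

Taking $p$ to be a sufficiently small constant multiple of $1/K$ proves the second claim. ∎

### B.1 Achievability

Let $\varphi$ satisfy (5). Its symmetric decreasing rearrangement also satisfies (5) and has no larger objective, so assume that $\varphi$ is unimodal. Then $\varphi(f)\le1$ for $|f|\ge\frac12$, and setting it to zero there at most doubles the objective.

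Decreasing $\varphi$ preserves (5). We may thus also assume that $\varphi$ vanishes where $S$ does and, at arbitrarily small cost, that it is bounded. If $\varphi=0$, take $G=0$. Otherwise put

$$\tau=\int\varphi\le1,\qquad s=\frac\tau2\varphi,\qquad p=\int s=\frac{\tau^2}2.$$

Let $\Lambda$ be the uniform probability measure on the $n$ multiples of $1/n$ in $\mathbb T$. Since $s$ has bounded variation, its Riemann sums $s*\Lambda$ converge uniformly to $p$. Fix $n$ such that $s*\Lambda\le2p$.

Let $\omega$ be $1-p$ times the convolution of $\Lambda$ with the uniform density on $[-\epsilon,\epsilon]$. We choose $\sigma=s+\omega$. The binomial expansion of $\sigma^{*k}$ in (2) has three kinds of terms.

*Terms containing only $s$.* The value $s^{*r}(f)$ is an integral over $r$ frequencies that sum to $f$. Single out the two of largest magnitude, and bound $s$ at the largest by $s$ at the second largest. This gives

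$$s^{*r}(f)\le r(r-1)\int s^2(g)\Big(\int_{-|g|}^{|g|}s\Big)^{r-2}dg\le C\int_0^\infty g^{-2}\Big(\int_0^gs\Big)^rdg,$$

where the last step uses $s(g)\le g^{-1}\int_0^gs$. By Hardy's inequality [16, Thm. 330], the last integral is at most $r^r\int_0^\infty g^{r-2}s^r(g)\,dg$. By (5), this is at most $C\tau^r\tau^{1-r}=C\tau$.

Since $p\le1$, the same bound holds for $s^{*k}$ for all $k\ge r$. As $\Phi(1)\le C$, these terms contribute at most $C\tau$ to $N$.

*Mixed terms.* For $1\le l<k$, the function $s^{*l}*\omega^{*(k-l)}$ is the convolution of $s*\Lambda$ with a measure of mass $p^{l-1}(1-p)^{k-l}$. It is therefore at most $2p^l(1-p)^{k-l}$. By Lemma 1, the mixed terms contribute at most

$$2\sum_ka_k^2\big(1-(1-p)^k\big)\le C\sqrt p\le C\tau.$$

*Terms containing only $\omega$.* Let $\Omega=\sum_{k\ge1}a_k^2\omega^{*k}$. The terms with $k\le K$ are supported on a set of measure at most $2nK\epsilon$. The others have total integral at most $\sum_{k>K}a_k^2$. Hence $\Omega\to0$ in measure as $\epsilon\to0$.

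Altogether, $\omega+N\le C\tau+\Omega$. With dither, choose $|H|^2S=s$ and let $\mathsf w$ have PSD $\omega$. By (3) and dominated convergence,

$$\mathrm{TMSE}\le\int S\,\frac{C\tau+\Omega}{s+C\tau+\Omega}\ \xrightarrow{\ \epsilon\to0\ }\ \int\frac S{1+\varphi/(2C)}\le\max(1,2C)\int\frac S{1+\varphi}.$$

Here $s$ is taken to be zero for $|f|>\frac12$.

If $S(\frac12)>0$, use the bounded filter (6) and $\mathsf w=0$ instead. This leaves $\sigma$ and $N$ unchanged and increases $|H|^2$, so the TMSE in (3) can only decrease. Both upper bounds follow.

### B.2 Converse

Given an arbitrary system, we construct a feasible $\varphi$ whose objective is at most a constant times the TMSE. The difficulty is that $\sigma$ may have holes at many scales, which could steer distortion away from the signal band. Lemma 2 limits this effect.

For $j\ge1$, let $F_j=2^{-j}$ and $B_j=[-F_j,F_j]$, and let $I_j$ be the uniform density on $B_j$. Let $\beta>0$ be the minimum on $[-1,1]$ of the density of a sum of $r$ independent uniform variables on $[-1,1]$. Fix

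$$\delta=\min(1/3072,\ \beta/r).$$

**Lemma 2.** *For $1\le j\le i$, let $U_j$ be the uniform density on a set $A_j\subset B_j$ with $|A_j|\ge(1-\delta)|B_j|$. Let $U$ be a convex combination of $U_1,\dots,U_i$. Let $\nu$ be a probability measure on $\mathbb T$ with non-negative Fourier coefficients. Then $U^{*3}*\nu\ge2^{-10}$ on $B_i$.*

*Proof.* For all $j\ge1$, set

$$\mu_j=(I_j*I_j*\nu)(0)=\sum_n\hat I_j[n]^2\,\hat\nu[n].$$

The term $n=0$ gives $\mu_j\ge1$. Since $\hat I_j[n]=\hat I_{j+1}[n]\cos(\pi F_jn)$, we have $\mu_j\le\mu_{j+1}$. The Cauchy–Schwarz inequality gives

$$I_j*I_l*\nu\le\sqrt{\mu_j\mu_l}\quad\text{on }\mathbb T.\tag{A2}$$

The function $I_{j+2}*I_{j+2}$ is supported in $B_{j+1}$ and bounded by $2/F_j$. Therefore

$$\nu(B_{j+1})\ge F_j\,\mu_{j+2}/2\ge F_j\,\mu_j/2.\tag{A3}$$

Let $j\le k\le l\le i$, and let $\mathsf u_k,\mathsf u_l$ be independent and uniform on $B_k,B_l$. With probability at least $\frac14\cdot\frac14$, we have $\mathsf u_l\in[0,F_l/2]$ and $\mathsf u_k+\mathsf u_l\in[F_k/2,F_k]$. On this event, every $x\in[0,F_l+F_j/2]$ satisfies $|x-\mathsf u_k-\mathsf u_l|\le F_j$. By symmetry,

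$$(I_j*I_k*I_l)(x)\ge\frac1{32F_j}\quad\text{for }|x|\le F_l+F_j/2.$$

Together with (A3), this gives

$$I_j*I_k*I_l*\nu\ge\mu_j/64\quad\text{on }B_i.\tag{A4}$$

Group the indices $j\le i$ into classes $J_m=\{j:8^m\le\mu_j<8^{m+1}\}$, $m\ge0$. Some class $J_m$ has total weight at least $2^{-m-1}$ in $U$.

Put $E_j=I_j\mathbb 1_{B_j\setminus A_j}$. Then $U_j\ge I_j-E_j\ge0$ and $\int E_j\le\delta$. A union bound gives

$$U_j*U_k*U_l\ge I_j*I_k*I_l-E_j*I_k*I_l-I_j*E_k*I_l-I_j*I_k*E_l.$$

For $j,k,l\in J_m$, inequalities (A2) and (A4) now imply

$$U_j*U_k*U_l*\nu\ge8^m/64-3\delta\,8^{m+1}\ge8^m/128\quad\text{on }B_i.$$

These triples have total weight at least $8^{-m-1}$ in $U^{*3}$, which proves the lemma. ∎

Now let $\sigma$ be the PSD of the quantizer input. It is an even probability density on $\mathbb T$. Let $m_j\ge0$ be a $\delta$-quantile of $\sigma$ on $B_j$. Then the symmetric set $A_j=\{f\in B_j:\sigma(f)\ge m_j\}$ has measure at least $(1-\delta)|B_j|$, and

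$$|\{f\in B_j:\sigma(f)\le m_j\}|\ge\delta|B_j|.\tag{A5}$$

Set $m_0=0$ and $d_j=(m_j-\max_{l<j}m_l)^+$. Then $\sum_{l\le j}d_l\ge m_j$, with equality when $d_j>0$. For each $f$, considering the largest $j\le i$ with $d_j>0$ and $f\in A_j$ shows that

$$\sigma\ge\sum_{j\le i}d_j\mathbb 1_{A_j}.\tag{A6}$$

Define the non-decreasing sequences

$$P_i=\sum_{j\le i}d_jF_j,\qquad Q_i=\sum_{j\le i}d_j^rF_j^{r-1},\qquad N_i=\sqrt{P_i}+Q_i.$$

**Lemma 3.** *For every $i$, we have $N\ge cN_i$ almost everywhere on $B_i$.*

*Proof.* Assume $P_i>0$, since otherwise $N_i=0$. By (A6), we can write $\sigma=pU+(1-p)R$, where $U$ and $R$ are even probability densities and

$$pU=\tfrac12\sum_{j\le i}d_j\mathbb 1_{A_j},\qquad P_i/2\le p\le\tfrac12.$$

Let $k\ge4/p$ be odd. For odd $l$ with $3\le l\le k$, the probability measure $\nu=U^{*(l-3)}*R^{*(k-l)}$ has non-negative Fourier coefficients, because both exponents are even. Lemma 2 gives $U^{*l}*R^{*(k-l)}\ge2^{-10}$ on $B_i$.

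In the binomial expansion of $\sigma^{*k}$, these terms have total weight

$$\frac{1-(1-2p)^k}2-kp(1-p)^{k-1}\ge\frac{1-\exp(-8)}2-8\exp(-4)>\frac13.$$

Thus $\sigma^{*k}\ge2^{-10}/3$ on $B_i$. Summing over $k$ and using Lemma 1 gives $N\ge c\sqrt{P_i}$ there.

Next, $I_j^{*r}\ge\beta/F_j$ on $B_j$, and $I_j^{*(r-1)}\le1/(2F_j)$ everywhere. The union bound used in Lemma 2 gives, on $B_j$,

$$\mathbb 1_{A_j}^{*r}\ge(2F_j)^r\Big(\frac\beta{F_j}-\frac{r\delta}{2F_j}\Big)\ge\beta(2F_j)^{r-1}.$$

By (A6), $N\ge a_r^2\sum_{j\le i}d_j^r\mathbb 1_{A_j}^{*r}\ge cQ_i$ on $B_i$. Averaging the two lower bounds proves the lemma. ∎

Let $v_j=d_j/N_j$, with $v_j=0$ when $d_j=0$. On $\mathbb R$, define

$$\varphi=\sum_{j\ge1}v_j\mathbb 1_{[-2F_j,2F_j]},\qquad\varphi_i=\sum_{j\le i}v_j.$$

*The objective of $\varphi$.* For $0<F\le\frac12$, choose $i$ with $F_i\le F<2F_i$. Then $\varphi\ge\varphi_i$ on $[-F,F]$. Moreover, $m_i\le\sum_{j\le i}d_j\le N_i\varphi_i$.

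On the set in (A5), Lemma 3 therefore gives $e\ge c/(1+\varphi_i)$. This also holds if $m_i=0$, because then $e=1$ on that set. Consequently,

$$\int_{-F}^Fe\,df\ge c\int_{-F}^F\frac{df}{1+\varphi}.$$

The inequality extends to $F>\frac12$, since $e=1$ for $|f|>\frac12$. The superlevel sets of $S$ are centered intervals. Integrating over the levels and using (3) gives

$$\mathrm{TMSE}\ge c\int\frac S{1+\varphi}.\tag{A7}$$

*Feasibility of a multiple of $\varphi$.* If all $d_j$ vanish, then $\varphi=0$ is feasible. Otherwise let

$$t=\max_j\min\big(\sqrt{P_j},\ F_j^{1/(2r-1)}\big)\in(0,1].$$

The maximum is attained because $F_j\to0$. We split the indices into two groups.

The indices with $F_j>t^{2r-1}$ form an initial segment, on which $\sqrt{P_j}\le t$. Summing over those with $d_j>0$ gives

$$\sum v_jF_j\le\sum\frac{P_j-P_{j-1}}{\sqrt{P_j}}\le2t,\qquad\sum v_j^rF_j^{r-1}=\sum\frac{(v_jF_j)^r}{F_j}\le2^rt^{1-r}.$$

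An index with $F_j\le t^{2r-1}$ is at least as large as the index attaining the maximum, so $\sqrt{P_j}\ge t$. Summing over these indices gives

$$\sum v_j^rF_j^{r-1}\le\sum\frac{Q_j-Q_{j-1}}{(t+Q_j)^r}\le\int_0^\infty\frac{du}{(t+u)^r}\le t^{1-r}.$$

Hölder's inequality over the same indices then yields

$$\sum v_jF_j\le t^{(1-r)/r}\Big(\sum F_j^{1/(r-1)}\Big)^{(r-1)/r}\le Ct.$$

Combining the groups, we obtain $\int\varphi=4\sum_jv_jF_j\le Ct$.

For the second constraint, note that $\varphi=\varphi_i$ on $F_i<|f|\le2F_i$, and that

$$\varphi_iF_i^{(r-1)/r}=\sum_{j\le i}v_jF_j^{(r-1)/r}\,2^{-(i-j)(r-1)/r}.$$

Young's convolution inequality for sequences gives

$$\int|f|^{r-2}\varphi^r\le C\sum_i\varphi_i^rF_i^{r-1}\le C\sum_jv_j^rF_j^{r-1}\le Ct^{1-r}.$$

Both left-hand sides in (5) are thus at most $C$. Hence $\varphi/C'$ is feasible for a constant $C'\ge1$, and

$$D(1)\le\int\frac S{1+\varphi/C'}\le C'\int\frac S{1+\varphi}.$$

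Together with (A7), this proves $\mathrm{TMSE}_0\ge\mathrm{TMSE}_{\rm d}\ge cD$. ∎

## Appendix C. Proof of Proposition 2

The argument is related to the Schur product bound of Khare [17], which was used in [10].

Let $f_s=1$ and assume $p_F>0$. Put $\sigma_F=\sigma\mathbb 1_{[-F,F]}$ and $\nu=\sigma_F^{*(r-1)}$, so that $N\ge a_r^2\,\nu*\sigma_F$. For $K>0$, let $u=\min(\sigma/N,K)$ on $\{\sigma_F>0\}$ and $u=0$ elsewhere. With all integrals taken over this set,

$$\int u\ge\int\frac{u^2N}\sigma\ge a_r^2\iint\nu(f-g)\,u^2(f)\frac{\sigma(g)}{\sigma(f)}\,df\,dg\ge a_r^2\iint\nu(f-g)\,u(f)u(g)\,df\,dg.$$

The last step symmetrizes in $f$ and $g$ and applies the inequality of arithmetic and geometric means.

The last double integral equals $\sum_n\hat\sigma_F[n]^{r-1}\hat u[n]^2$, whose terms are non-negative. At least $1/(6F)$ integers satisfy $|n|\le1/(6F)$. For each of them, $\cos(2\pi nf)\ge\frac12$ on $[-F,F]$, so $\hat\sigma_F[n]\ge p_F/2$ and $\hat u[n]\ge\frac12\int u$. It follows that $\int u\le CFp_F^{1-r}$.

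Letting $K\to\infty$ gives $\int_{-F}^F1/e(f)\,df\le CFp_F^{1-r}$. By (3) and the Cauchy–Schwarz inequality,

$$\Big(\int_{-F}^F\sqrt S\Big)^2\le\mathrm{TMSE}\cdot\int_{-F}^F\frac{df}{e(f)},$$

which proves (7). ∎

## Appendix D. Proof of Proposition 3

(a) Let $m=2^{b-1}-1$. By (1), $a_3$ is a positive multiple of

$$Z(\Delta)=\sum_{|i|\le m}\psi''(i\Delta),\qquad\psi''(u)=(u^2-1)\psi(u).$$

If $m\Delta\le1$, all terms are non-positive and the central one is negative. If $m\Delta>1$, the omitted terms with $|i|>m$ are positive, and Poisson summation gives

$$Z(\Delta)<\sum_{i\in\mathbb Z}\psi''(i\Delta)=-\frac1\Delta\sum_{l\in\mathbb Z}\Big(\frac{2\pi l}\Delta\Big)^2e^{-2\pi^2l^2/\Delta^2}<0.$$

Thus $r=3$ in both cases.

The proof of Theorem 1 uses $q$ only through $r$, a lower bound on $|a_r|$, and the two bounds in (A1). With $a_1=1$, the common jump is $1/\sum_{|i|\le m}\psi(i\Delta)$, which lies between $2^{-b}\sqrt{2\pi}$ and $\sqrt{2\pi}$. Since zero is a threshold, (A1) is uniform in $\Delta$. Finally, $Z$ is continuous and negative, with negative limits as $\Delta\to0$ and $\Delta\to\infty$. Hence $|a_3|$ is bounded below uniformly in $\Delta$.

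(b) The $M-1$ nodes $\theta_i$ with weights $\Delta_i\psi(\theta_i)$ form a quadrature rule of total weight $a_1=1$. By (1), it integrates polynomials exactly against $\psi$ up to degree $r-2$, and not up to degree $r-1$. It fails for $\prod_i(u-\theta_i)^2$, so $r-2\le2M-3$.

The Gauss–Hermite rule with $M-1$ nodes is symmetric, has positive weights, and is exact up to degree $2M-3$. It therefore defines a quantizer with $r=2M-1$. For $M=3$, its nodes are $\pm1$ and its weights are equal. ∎

## Appendix E. Proof of Corollary 1

Let $w_1(f)=1$ and $w_r(f)=|f|^{r-2}$. For $k\in\{1,r\}$, let $X_k(L)$ be the infimum in (4) under the single constraint $\int w_k\varphi^k\le L$. Then

$$D(f_s)\le\inf_{0<\tau\le f_s}\big[X_1(\tau)+X_r(f_s^{2r-2}\tau^{1-r})\big]\le2D(f_s).\tag{A8}$$

For the left inequality, take the pointwise minimum of two functions that are feasible for the separate problems. For the right one, take $\tau=\int\varphi$.

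The first term in the bracket is non-increasing in $\tau$, and the second is non-decreasing. It therefore suffices to find some $\tau\le f_s$ at which they have the same order.

Put $Y_k(F)=\int_{-F}^F(S^kw_k)^{1/(k+1)}$. Choosing $\varphi$ proportional to $(S/w_k)^{1/(k+1)}$ on $[-F,F]$, and zero elsewhere, gives

$$X_k(L)\le Y_k(F)^{(k+1)/k}L^{-1/k}+\int_{|f|>F}S.\tag{A9}$$

Conversely, Hölder's inequality gives

$$Y_k(F)^{k+1}\le\Big(\int\frac S{1+\varphi}\Big)^k\int_{-F}^Fw_k(1+\varphi)^k.$$

If $F_L$ is defined by $\int_{-F_L}^{F_L}w_k=L$, it follows that

$$X_k(L)\ge\tfrac12Y_k(F_L)^{(k+1)/k}L^{-1/k}.\tag{A10}$$

(a) By assumption, $Y_1(\infty)<\infty$. Unimodality gives $2|f|\sqrt{S(f)}\le\int\sqrt S$. The integrand of $Y_r$ is thus at most a constant times $S^{(r+2)/(2r+2)}\le S+\sqrt S$, so $Y_r(\infty)<\infty$ as well.

Using (A9) with $F=\infty$ and (A10), we get $X_k(L)\asymp L^{-1/k}$ for large $L$. The terms in (A8) balance at $\tau=f_s^{(2r-2)/(2r-1)}$.

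(b) The case $\alpha>2$ is covered by (a). For $\alpha\le2$, take $F=F_L$ in (A9). The tail has order $F_L^{1-\alpha}$. The first term has at least this order, as the contribution of $[F_L/2,F_L]$ to $Y_k$ shows. Hence (A10) is tight up to constants, and for large arguments

$$X_1(\tau)\asymp\begin{cases}\tau^{1-\alpha},&\alpha<2,\\ \tau^{-1}(\log\tau)^2,&\alpha=2,\end{cases}\qquad X_3(L)\asymp\begin{cases}L^{(1-\alpha)/2},&\alpha<5/3,\\ L^{-1/3}(\log L)^{4/3},&\alpha=5/3,\\ L^{-1/3},&\alpha>5/3.\end{cases}$$

With $L=f_s^4/\tau^2$, the terms in (A8) balance in the first four rows of the table at

$$\tau=f_s,\qquad\tau=\frac{f_s}{\log f_s},\qquad\tau=f_s^{4/(3\alpha-1)},\qquad\tau=f_s^{4/5}(\log f_s)^{6/5},$$

respectively. Evaluating $X_1(\tau)$ and applying Theorem 1 gives the middle column. The last column is $X_1(f_s)$. ∎
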